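# Refinement of Invariant Kernels on Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A refinement kernel enlarges a reproducing kernel Hilbert space without changing the norm of the functions already in it. We determine how far an invariant kernel can be refined when the inputs are independent and uniformly distributed. For continuous invariant kernels with unit diagonal on tori and spheres, the expected posterior variance of regularized learning from $m$ inputs lies between $\mathcal T_m$ and $\omega(\mathcal T_m+\mu)$. Here $\mathcal T_m$ is the sum of all but the $m$ largest eigenvalues and $\mu$ is the regularization parameter. The function $\omega$, which is not explicit, tends to zero at zero and is the same for all kernels and dimensions. Thus, for the purpose of making the error vanish, random inputs need no oversampling over optimal linear measurements. For these kernels we obtain a necessary and sufficient condition for consistency, in relative error, of the refinement kernel method. The same bounds hold for continuous translation invariant kernels on $\mathbb R^d$ and homogeneous Poisson samples. In that setting we also characterize the refinements that remain refinements on the sample.

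**Keywords:** reproducing kernels, refinement kernels, learning curves, random sampling, translation invariant kernels, Schoenberg kernels

## 1. Introduction

Xu and Zhang (2009) proposed to enlarge the hypothesis space of a kernel method by refining the kernel as the training data grow. They showed how to update the predictor and characterized the refinements of the standard invariant kernels. They left the consistency of the method open. Behind it lies a quantitative question: how much refinement can a given amount of data support? We answer this question for invariant kernels and uniformly distributed random inputs.

We begin with the necessary notions. A *kernel* $K$ on a set $X$ is a function on $X\times X$ whose matrices $K[\mathbf x]:=[K(x_j,x_k)]$ on finite sets $\mathbf x\subseteq X$ are positive semi-definite. Its reproducing kernel Hilbert space is denoted by $\mathcal H_K$. A kernel $G$ is a *refinement kernel* for $K$, written $\mathcal H_K\preceq\mathcal H_G$, if $\mathcal H_K$ is isometrically contained in $\mathcal H_G$. By Aronszajn (1950), this holds if and only if

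$$L:=G-K\ \text{ is a kernel and }\ \mathcal H_K\cap\mathcal H_L=\{0\}.\tag{1}$$

Given data $(x_j,y_j)$, $1\le j\le m$, and $\mu>0$, the predictor is the minimizer $f_0$ of

$$\sum_{j=1}^m|f(x_j)-y_j|^2+\mu\|f\|_{\mathcal H_K}^2,\qquad f\in\mathcal H_K.\tag{2}$$

For $\mu=0$ it is the interpolant of minimal norm. The *refinement kernel method* solves (2) along a chain $\mathcal H_{K_1}\preceq\mathcal H_{K_2}\preceq\cdots$ with growing samples and fixed $\mu$.

Suppose that $K$ is a continuous invariant kernel on a torus or a sphere, that $K(x,x)=1$, and that the inputs are independent and uniform. Let $\mathcal E_m(K,\mu)$ be the mean squared error of $f_0$ when the target has covariance $K$ and the noise has variance $\mu$. Let $\mathcal T_m(K)$ be the sum of all but the $m$ largest eigenvalues of $K$. It is the error of the best $m$ noiseless linear measurements. Our main result, Theorem 9, is the estimate

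$$\mathcal T_m(K)\le\mathcal E_m(K,\mu)\le\omega\big(\mathcal T_m(K)+\mu\big),\qquad \lim_{t\to0}\omega(t)=0,\tag{3}$$

with one function $\omega$ for all kernels, sample sizes and dimensions. The same $m$ appears on both sides. It follows that the relative error of the refinement kernel method tends to zero exactly when that of the optimal linear measurements does. For projection kernels, each dimension added by a refinement costs one sample. The proof uses compactness and gives no formula for $\omega$.

We also prove (3) for continuous translation invariant kernels on $\mathbb R^d$ and Poisson samples of constant intensity $\rho$. This settles a second question. An algorithm sees a kernel only on the sample, and a refinement on $\mathbb R^d$ need not be a refinement there. Define the spectral volume of a kernel as the Lebesgue measure of the set where its spectral density is positive. Theorem 14 shows that a refinement $G$ of $K$ in this class survives sampling exactly when $K$ or $G-K$ has spectral volume zero, or $G$ has spectral volume at most $\rho$.

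Let us compare these results with earlier work. Other studies of refinement and inclusion (Xu and Zhang, 2007; Xu et al., 2011; Zhang and Zhao, 2011) characterize these relations on the whole input space. The lower bound in (3) is classical (Micchelli and Wahba, 1981). For $N$ arbitrary frequencies, least squares with independent inputs is well conditioned once $m$ is of order $N\log N$ (Gröchenig et al., 2007; Cohen et al., 2013). Iterated Monte Carlo estimates (Wasilkowski and Woźniakowski, 2007) give a vanishing error when $m/N\to\infty$. Bounded or minimal oversampling has been achieved, with explicit and much stronger error bounds, by points adapted to the space (Dolbeault et al., 2023; Dolbeault and Chkifa, 2023). Our inputs are independent, and we allow $m=N$.

In that critical regime, Tucci and Whiting (2012) reported numerical evidence that the limiting eigenvalue distribution of square random Vandermonde matrices has no atom at zero. They also introduced such matrices with arbitrary exponents. Theorem 8 excludes the atom uniformly over all exponents. On spheres, precise asymptotics are known for fixed degree and growing dimension (Misiakiewicz, 2022), whereas (3) requires no relation between the two.

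On $\mathbb R^d$, the spectral volume is the critical density of Landau (1967) for stable sampling. Poisson samples are not stable sampling sets (Bass and Gröchenig, 2010). Completeness of random exponentials on an interval was studied by Seip and Ulanovskii (1997) and, for determinantal processes at critical density, by Ghosh (2015). Olevskii and Ulanovskii (2016) constructed deterministic uniqueness sets for general spectra of finite measure.

Two ideas in the proof come from elsewhere. We combine a leave-one-out identity with a zero-one law, in the way that Kudekar et al. (2017) combine the area theorem with a sharp threshold for erasure codes. We also split a set of integers into progressions and a part of small additive energy, a standard device (see Green and Sisask, 2008). The new step is the zero-one law itself. After a small part of the spectrum is discarded, the posterior variance oscillates at only finitely many scales and is analytic at each of them. This prevents it from being small on a set of substantial measure.

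The paper has five sections. Section 2 defines the error and gives two elementary estimates. Section 3, the core of the paper, treats projection kernels. Section 4 proves (3) and the consistency criterion. Section 5 is concerned with kernels on $\mathbb R^d$.

## 2. The Error of the Refinement Kernel Method

For a kernel $K$, a finite or countable sample $\mathbf x=\{x_j\}$ and $\mu\ge0$, set

$$\mathcal P_{K,\mu}(x;\mathbf x):=\inf_c\Big\{\Big\|K(\cdot,x)-\sum_jc_jK(\cdot,x_j)\Big\|_{\mathcal H_K}^2+\mu\sum_j|c_j|^2\Big\},$$

where $c$ ranges over finitely supported sequences. The expression in braces is linear in the pair $(K,\mu)$. Hence $\mathcal P$ is concave and homogeneous in this pair. It increases when $\mu$ increases or a kernel is added to $K$, and it decreases when the sample grows.

Let $f$ be a centered complex Gaussian field with covariance $K$, and let $y_j-f(x_j)$ be independent Gaussian noise of variance $\mu$. For a finite sample, $f_0(x)$ and $\mathcal P_{K,\mu}(x;\mathbf x)$ are the conditional mean and variance of $f(x)$ given the data.

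Until the end of Section 4, $X$ is a torus $\mathbb T^d:=\mathbb R^d/\mathbb Z^d$ with $d\ge1$ or a sphere $\mathbb S^d$ with $d\ge2$. It carries its invariant probability measure $dx$, and the inputs $x_j$ are independent with this law. We write $L^2(X)=\bigoplus_h\mathcal Y_h$ and $D_h:=\dim\mathcal Y_h$. On the torus, $h\in\mathbb Z^d$ and $\mathcal Y_h$ is spanned by $e^{2\pi i(h,x)}$. On the sphere, $h\in\mathbb Z_+$ and $\mathcal Y_h$ consists of the spherical harmonics of degree $h$.

An *invariant kernel* is a continuous kernel that is invariant under translations or rotations, respectively. Its integral operator is a scalar on each $\mathcal Y_h$. In an orthonormal eigenbasis,

$$K(x,y)=\sum_ia_i\varphi_i(x)\overline{\varphi_i(y)},\qquad a_i\ge0,\qquad K(x,x)=\sum_ia_i.$$

These are the periodic kernels and the Schoenberg kernels. To refine one of them within its class is to make some zero eigenvalues positive while keeping the others (Xu and Zhang, 2009, Proposition 26 and Theorem 31).

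We define $\mathcal T_m(K)$ as in the introduction and put

$$\mathcal E_m(K,\mu):=\mathbb E\,\mathcal P_{K,\mu}(x;\{x_1,\dots,x_m\}).$$

By invariance this does not depend on $x$. Note that $\mathcal E_0(K,\mu)=K(x,x)$. Write the Gaussian field as $f=\sum_i\sqrt{a_i}\,g_i\varphi_i$ with independent standard $g_i$. Let $\sigma_i\in[0,1]$ be the expected conditional variance of $g_i$ given the $m$ data.

**Lemma 1** *For every invariant kernel $K$, $\mu\ge0$ and $0\le m_1<m$,*

$$\mathcal T_m(K)\le\mathcal E_m(K,\mu)=\sum_ia_i\sigma_i,\qquad a_i\sigma_i\le\frac{\mathcal E_{m_1}(K,\mu)+\mu}{m-m_1}.$$

**Proof** The operator $C:=\int K(\cdot,x)\otimes K(\cdot,x)\,dx$ on $\mathcal H_K$ has the nonzero $a_i$ as its eigenvalues. If $Q$ is the projection onto the span of the $K(\cdot,x_j)$, then $\int\mathcal P_{K,\mu}\,dx\ge\operatorname{tr}(I-Q)C\ge\mathcal T_m(K)$. The equality follows from Parseval's identity applied to $f-f_0$.

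For the last estimate we apply the Monte Carlo method to a residual, as in Wasilkowski and Woźniakowski (2007). Let $f_1$ be the conditional mean of $f$ given the first $m_1$ data. Estimate $\sqrt{a_i}\,g_i=(f,\varphi_i)$ by

$$(f_1,\varphi_i)+\frac1{m-m_1}\sum_{j>m_1}\big(y_j-f_1(x_j)\big)\overline{\varphi_i(x_j)}.$$

Given $f$ and the first $m_1$ data, the summands are independent, with mean $(f-f_1,\varphi_i)$ and second moment $\int(|f-f_1|^2+\mu)|\varphi_i|^2dx$. The expectation of this moment is $\mathcal E_{m_1}(K,\mu)+\mu$. The conditional mean does at least as well as this estimator. ■

## 3. Projection Kernels

Let $\Lambda$ be a finite nonempty set of indices. We denote by $\Pi_\Lambda$ the kernel of the orthogonal projection onto $\bigoplus_{h\in\Lambda}\mathcal Y_h$ and call $N:=\sum_{h\in\Lambda}D_h$ the *dimension* of $\Lambda$. Then

$$|\Pi_\Lambda(x,y)|\le\Pi_\Lambda(x,x)=N=\int|\Pi_\Lambda(x,y)|^2dy.$$

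We show in this section that $\mathcal E_m(\Pi_\Lambda/N,\mu)\to(1-m/N)_+$ as $\mu\to0$, uniformly in $X$, $\Lambda$ and $m$. Sections 3.1 and 3.2 provide the tools. They are applied to the circle in Section 3.3 and to spheres in Section 3.4. The theorem is proved in Section 3.5.

### 3.1 The Spectrum of the Posterior Variance

Take an orthonormal basis $\varphi_1,\dots,\varphi_N$ of the range of the projection. For $\mu>0$ set

$$u(x):=N^{-1/2}\big[\overline{\varphi_i(x)}\big]_{i=1}^N,\qquad V:=\sum_{j=1}^mu(x_j)u(x_j)^*,\qquad R:=\mu(\mu I+V)^{-1}.$$

Then $\|u(x)\|=1$ and $\int uu^*dx=I/N$. Minimizing the quadratic in the definition of $\mathcal P$ gives

$$v(x):=\mathcal P_{\Pi_\Lambda/N,\mu}(x;\mathbf x)=u(x)^*Ru(x)\in[0,1].$$

The law of the random function $v$ is invariant. Since $V$ has rank at most $m$,

$$\bar v:=\int v\,dx=\frac{\operatorname{tr}R}N\ge1-\frac mN.\tag{4}$$

Let $p(h)$ be the expected squared norm of the component of $v$ in $\mathcal Y_h$.

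The function $|\Pi_\Lambda|^2$ is an invariant kernel. We denote its eigenvalue on $\mathcal Y_h$ by $r_\Lambda(h)\ge0$, and define the *energy*

$$\mathcal A(\Lambda):=\int|\Pi_\Lambda(x,y)|^4dy\le N^3.$$

Both quantities are zero for the empty set. On the circle, $r_\Lambda(h)$ counts the representations of $h$ as a difference of two elements of $\Lambda$. There $\mathcal A(\Lambda)$ is the additive energy, the number of solutions of $h_1+h_2=h_3+h_4$ in $\Lambda$.

**Lemma 2** *Let $m\le N$ and $\eta>0$. Then*

$$p(h)\le\frac{D_h}N\quad(h\ne0),\qquad\sum_{h:\ r_\Lambda(h)\le\eta N}p(h)\le\eta.\tag{5}$$

*If $\Lambda$ is the disjoint union of $B$ and $U$, then for every set $H$ of nonzero indices,*

$$\sum_{h\in H}p(h)\le\eta+\frac2{\eta N^2}\sum_{h\in H}D_hr_B(h)+\frac{16}{\eta^2}\Big(\frac{\mathcal A(U)}{N^3}\Big)^{1/2}.\tag{6}$$

**Proof** Deleting $x_j$ increases $R$ by a positive semi-definite matrix of rank and norm at most one. It therefore increases $v$ by a function $q_j\ge0$ with $\int q_j\le1/N$. By invariance $\mathbb Eq_j(x)$ is constant, hence at most $1/N$. For a unit vector $\phi\in\mathcal Y_h$ we obtain

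$$\mathbb E|(q_j,\phi)|^2\le\mathbb E\Big(\int q_j\int q_j|\phi|^2\Big)\le N^{-2}.$$

If $h\ne0$, then $\mathbb E(v,\phi)=0$ because $\mathbb Ev$ is constant. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}Z\le\sum_j\mathbb E|Z-Z_j|^2$ whenever $Z_j$ is a function of the inputs other than $x_j$. It gives $\mathbb E|(v,\phi)|^2\le m/N^2\le1/N$. Summing over a basis of $\mathcal Y_h$ proves the first bound.

Next let $\phi$ be the projection of $v$ onto the sum of the $\mathcal Y_h$ with $r_\Lambda(h)\le\eta N$, and put $M:=\int\overline\phi\,uu^*dx$. In the Hilbert–Schmidt norm, $\|R\|_{HS}^2\le N$ and

$$\|M\|_{HS}^2=\frac1{N^2}\iint|\Pi_\Lambda(x,y)|^2\,\overline{\phi(x)}\phi(y)\,dx\,dy\le\frac\eta N\|\phi\|^2.$$

Thus $\|\phi\|^2=(v,\phi)=\operatorname{tr}RM\le\sqrt\eta\,\|\phi\|$, which proves the second bound.

Finally, Parseval's identity and Hölder's inequality give

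$$\sum_hD_h|r_\Lambda(h)-r_B(h)|^2\le\int|\Pi_U|^2\big(|\Pi_\Lambda|+|\Pi_B|\big)^2dy\le4\mathcal A(U)^{1/2}N^{3/2}.$$

If $r_\Lambda(h)>\eta N$, then $r_B(h)$ or $|r_\Lambda(h)-r_B(h)|$ exceeds $\eta N/2$. Estimate the sum of $D_h/N$ over these two sets of indices by the Markov and Chebyshev inequalities. Together with (5), this yields (6). ■

None of these bounds depends on $\mu$.

### 3.2 Random Polynomials with Finitely Many Scales

We say that random variables $Y_n$ *stay away from zero* if

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P(|Y_n|<\delta)=0.$$

This property is unaffected by adding a sequence that tends to zero in probability.

A sequence of nonnegative summable functions $p_n$ on $\mathbb Z$ has *finitely many scales* if there are $s\ge0$ and positive sequences $L_n^1,\dots,L_n^s$ such that

$$\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\ \sum\Big\{p_n(h):h\ne0,\ |h|\notin\bigcup_{t=1}^s[\gamma L_n^t,L_n^t]\Big\}=0.\tag{7}$$

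The upper ends of the intervals do not move with $\gamma$. This sharp cutoff will provide analyticity. The property passes to subsequences, bounded multiples, finite sums and smaller functions.

**Lemma 3** *Let $w_n$ be random trigonometric polynomials on $\mathbb T$ with translation invariant laws and $\mathbb E|w_n(0)|^2\le1$. Suppose that $p_n(h):=\mathbb E|\hat w_n(h)|^2$ has finitely many scales and that $\hat w_n(0)$ stays away from zero. Then $w_n(0)$ stays away from zero.*

**Proof** It suffices to prove the conclusion along a further subsequence of any given subsequence. We may thus assume that the scales are in increasing order and that consecutive ratios converge. If $L_n^t/L_n^{t+1}$ has a positive limit, then $L_n^t$ can be omitted from (7). So we assume that all these ratios tend to zero.

Put $L_n^0:=0$ and let $w_n^t$ be the part of $w_n$ with frequencies $|h|\le L_n^t$. The Fourier coefficients of $w_n$ are orthogonal random variables, so (7) gives $w_n(0)-w_n^s(0)\to0$ in mean square. We prove by induction on $t$ that $w_n^t(0)$ stays away from zero. The case $t=0$ is a hypothesis.

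Suppose that the claim holds for $t-1$ and fails for $t$. Along a subsequence there are $q>0$ and $\delta_n\to0$ with $\mathbb P(|w_n^t(0)|<\delta_n)\ge q$. The entire functions $F_n(z):=w_n^t(z/L_n^t)$ satisfy

$$\mathbb E|F_n(z)|^2\le e^{4\pi|\operatorname{Im}z|}.$$

By the mean value inequality and Montel's theorem, their laws are tight for locally uniform convergence. Let $F$ be the limit in law along a further subsequence. Its law is invariant under real translations, and $\mathbb P(F(0)=0)\ge q$. A nonzero entire function has countably many zeros, so

$$\mathbb P\big(F(0)=0,\ F\not\equiv0\big)=\int_0^1\mathbb P\big(F(x)=0,\ F\not\equiv0\big)\,dx=0.$$

Hence $\mathbb P(F\equiv0)\ge q$. With $A_\tau F:=\frac1{2\tau}\int_{-\tau}^\tau F(x)\,dx$, it follows that

$$\liminf_n\mathbb P(|A_\tau F_n|<\delta)\ge q\qquad\text{for all }\tau,\delta>0.\tag{8}$$

Write $\operatorname{sinc}x:=\sin(\pi x)/(\pi x)$. Then

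$$\mathbb E|A_\tau F_n-w_n^{t-1}(0)|^2=\sum_{|h|\le L_n^t}p_n(h)\,\Big|\operatorname{sinc}\frac{2\tau h}{L_n^t}-\mathbf 1_{\{|h|\le L_n^{t-1}\}}\Big|^2.$$

The terms with $|h|\le L_n^{t-1}$ contribute $o(1)$ as $n\to\infty$. Those with $L_n^{t-1}<|h|<\gamma L_n^t$ contribute at most the sum in (7). The others contribute at most $(2\pi\tau\gamma)^{-2}$. Letting $n\to\infty$, then $\tau\to\infty$, then $\gamma\to0$, we get

$$\lim_{\tau\to\infty}\limsup_n\mathbb E|A_\tau F_n-w_n^{t-1}(0)|^2=0.$$

By (8), $\liminf_n\mathbb P(|w_n^{t-1}(0)|<2\delta)\ge q$ for every $\delta>0$. This contradicts the induction hypothesis. ■

Consider now spaces $X_n$ and index sets $\Lambda_n$ of dimensions $N_n$. We call the sequence $(\Lambda_n)$ *nondegenerate* if the posterior variances $v_n(x)$ stay away from zero for all $\mu_n>0$ and all sample sizes $m_n\ge0$ with $\sup_nm_n/N_n<1$. By invariance, the choice of the point $x\in X_n$ is immaterial.

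### 3.3 The Circle

A *progression* of rank $k$ and volume $l_1\cdots l_k$ is a family of integers

$$b+j_1g_1+\dots+j_kg_k,\qquad0\le j_i<l_i.$$

Its *distribution* is the law of this sum when the $j_i$ are independent and uniform.

**Lemma 4** *The distributions of any sequence of progressions of bounded rank have finitely many scales along a subsequence.*

**Proof** Pass to a subsequence on which the rank is constant and each $l_i$ is constant or tends to infinity. Conditioning on the coordinates with constant $l_i$ splits the distribution into a fixed finite number of parts. We may therefore assume that every $l_i$ tends to infinity, the rank $k$ being possibly zero.

Let $Y$ be the random sum. If $Y\equiv0$, it contributes nothing to (7). Otherwise take the scale $L:=\max|Y|$. If $\sum_i(l_i-1)|g_i|\le L/2$, then $L/2\le|Y|\le L$ always. If not, then $l_i|g_i|>L/(2k)$ for some $i$. Conditioning on the other coordinates gives

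$$\mathbb P(|Y|<\gamma L)\le\frac1{l_i}\Big(\frac{2\gamma L}{|g_i|}+1\Big)\le4k\gamma+\frac1{l_i}.$$

This proves (7). ■

The next statement combines the theorems of Balog and Szemerédi (1994) and Freiman (1973); see also Tao and Vu (2006, Chapters 2 and 5). The first theorem finds, in a set of large energy, a large subset with a small sumset. The second places that subset in a progression.

**Lemma 5** *There is a nondecreasing function $C:\mathbb N\to[1,\infty)$ with the following property. If $A\subseteq\mathbb Z$, $|A|\le N$ and $\mathcal A(A)\ge N^3/q$, then some progression of rank at most $C(q)$ and volume at most $C(q)N$ contains at least $N/C(q)$ elements of $A$.*

**Proposition 6** *Let $\Lambda_n\subseteq\mathbb Z$ have $N_n\ge1$ elements and let $0<\varepsilon<1$. Along a subsequence there are subsets $\Lambda_n'\subseteq\Lambda_n$ with at least $(1-\varepsilon)N_n$ elements that form a nondegenerate sequence.*

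**Proof** Set $U_n^0:=\Lambda_n$. If $U_n^{i-1}$ is empty, let $U_n^i$ be empty. Otherwise apply Lemma 5 to $U_n^{i-1}$ with $q:=\lceil N_n^3/\mathcal A(U_n^{i-1})\rceil$. This gives a progression $\Gamma_n^i$, and we set $U_n^i:=U_n^{i-1}\setminus\Gamma_n^i$. Along a diagonal subsequence the limits

$$\alpha_i:=\lim_n|U_n^i|/N_n,\qquad\beta_i:=\lim_n\mathcal A(U_n^i)/N_n^3$$

exist for every $i$. Both are nonincreasing in $i$. If $\beta_{i-1}>1/q$, then $\alpha_{i-1}-\alpha_i\ge1/C(q)$. Hence $\beta_i\to0$.

If some $\beta_i$ vanishes, let $k$ be the first such index and put $k_n:=k$. Otherwise let $\alpha:=\lim\alpha_i$ and fix $k$ with $\alpha_k-\alpha<\varepsilon$. Then choose $k_n\ge k$ tending to infinity so slowly that $|U_n^{k_n}|/N_n\to\alpha$ and $\mathcal A(U_n^{k_n})/N_n^3\to0$. In both cases define

$$B_n:=\Lambda_n\setminus U_n^k,\qquad U_n:=U_n^{k_n},\qquad\Lambda_n':=B_n\cup U_n.$$

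For large $n$ we have $|\Lambda_n'|\ge(1-\varepsilon)N_n$, and $\mathcal A(U_n)=o(N_n^3)$.

Since $\beta_0,\dots,\beta_{k-1}>0$, the progressions $\Gamma_n^1,\dots,\Gamma_n^k$ have bounded rank and volume $O(N_n)$. They cover $B_n$. Thus $r_{B_n}/N_n^2$ is at most a constant times the sum of the distributions of the $k^2$ progressions $\Gamma_n^i-\Gamma_n^j$. By Lemma 4, it has finitely many scales along a further subsequence.

Now take any admissible $m_n$ and $\mu_n$ for $\Lambda_n'$. Apply (6) to $\Lambda_n'$, with $H$ the index set in (7) for these scales. Letting $n\to\infty$, $\gamma\to0$ and $\eta\to0$ in this order shows that the spectra $p_n$ of $v_n$ have finitely many scales. By (4), $\hat v_n(0)$ is bounded below by a positive constant. Lemma 3 completes the proof. ■

### 3.4 Spheres

On $\mathbb S^d$ the projection onto $\mathcal Y_k$ has kernel $D_kP_k(\cos\theta)$. Here $\theta$ is the angle between the two points and $P_k$ is the ultraspherical polynomial with $P_k(1)=1$. We record some estimates with their dependence on $d$.

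The dimension of the space of polynomials of degree at most $k$ on the sphere satisfies

$$S_k:=\sum_{j\le k}D_j\le2\binom{k+d}d.$$

For a uniform point, $\sin^2\theta$ has the law $\mathrm{Beta}(d/2,1/2)$. Rescaling its density shows that

$$\text{the set }\{\sin\theta\le s\}\text{ has measure at most }s^d.\tag{9}$$

Let $\zeta$ be one coordinate of a uniform point of $\mathbb S^{d-1}$. Then $\mathbb E\zeta^2=1/d$, and $(1+\zeta)/2$ has the law $\mathrm{Beta}(\alpha,\alpha)$ with $\alpha:=(d-1)/2$. Given $\zeta$, let $J_k$ be binomial with parameters $k$ and $(1+\zeta)/2$. Laplace's integral (Szegő, 1975, Section 4.10) reads

$$P_k(\cos\theta)=\mathbb E(\cos\theta+i\zeta\sin\theta)^k=\mathbb E\,e^{i(2J_k-k)\theta}.\tag{10}$$

We shall also use

$$|P_k(\cos\theta)|^2\le\frac{\sqrt d}{k\sin\theta},\qquad k\ge1.\tag{11}$$

For $d=2$ this follows from Bernstein's inequality $|P_k(\cos\theta)|^2\le2/(\pi k\sin\theta)$ (Szegő, 1975, Theorem 7.3.3). For $d\ge3$, the $\mathrm{Beta}(\alpha,\alpha)$ density is at most $\sqrt d$, so $\mathbb P(J_k=j)\le\sqrt d/(k+1)$. These probabilities are proportional to $\binom{j+\alpha-1}j\binom{k-j+\alpha-1}{k-j}$, so they are log-concave and hence unimodal. Summation by parts in (10) gives $|P_k(\cos\theta)|\le\sqrt d/(k\sin\theta)$. Since $|P_k|\le1$, (11) follows.

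**Proposition 7** *Let $\Lambda_n$ be index sets of dimensions $N_n\ge1$ on spheres $\mathbb S^{d_n}$, $d_n\ge2$, and let $0<\varepsilon<1$. Along a subsequence there are subsets $\Lambda_n'\subseteq\Lambda_n$ of dimension at least $(1-\varepsilon)N_n$ that form a nondegenerate sequence.*

**Proof** After passing to a subsequence we are in one of three cases.

*Case 1: $d_n=d$ is constant and $N_n$ is bounded.* Since $D_k\to\infty$, we may assume that $\Lambda_n=\Lambda$ is constant, and we delete nothing. For $m<N$ and any $\mu$, the value $v(x)$ is at least the squared distance from $u(x)$ to the span of the $u(x_j)$. This is a nonzero polynomial in $x$ on the sphere, so it is positive almost everywhere. By invariance it is almost surely positive at any fixed point. Only finitely many values of $m$ occur, so the sequence is nondegenerate.

*Case 2: $d_n=d$ is constant and $N_n\to\infty$.* Put $L_n:=N_n^{1/d}$. We may assume that the probability measures $N_n^{-1}\sum_{k\in\Lambda_n}D_k\delta_{k/L_n}$ converge vaguely on $[0,\infty)$. The limit is finite. So there are $M>0$ and $M_n\to\infty$ such that, for large $n$, the degrees of $\Lambda_n$ in $(ML_n,M_nL_n]$ have total dimension at most $\varepsilon N_n$. Delete them. What remains is $\Lambda_n'=B_n\cup U_n$, where $B_n$ contains the lower degrees and $U_n$ the higher ones.

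Where $\sin\theta>M_n^{-1/2}/L_n$, estimate (11) gives $|\Pi_{U_n}|^2\le\sqrt d\,M_n^{-1/2}N_n^2$. By (9), the remaining set has measure at most $M_n^{-d/2}/N_n$. Therefore

$$\mathcal A(U_n)\le\big(\sqrt d\,M_n^{-1/2}+M_n^{-d/2}\big)N_n^3=o(N_n^3).$$

Take admissible $m_n$ and $\mu_n$. Since $r_{B_n}(k)=0$ for $k>2ML_n$, Lemma 2 yields

$$\sum_{k>2ML_n}p_n(k)\to0,\qquad\limsup_n\sum_{1\le k\le\gamma L_n}p_n(k)\le\frac{2\gamma^d}{1-\varepsilon}.\tag{12}$$

Let $w_n$ be the restriction of $v_n$ to a great circle. By invariance, the second moment kernel of $v_n-\bar v_n$ is $\sum_{k\ge1}p_n(k)P_k(\cos\theta)$. By (10), the $h$th Fourier coefficient of $w_n-\bar v_n$ has mean square

$$\tilde p_n(h)=\sum_{k\ge1}p_n(k)\,\mathbb P(2J_k-k=h).$$

Now $|2J_k-k|\le k$, and $(2J_k-k)/k$ converges in law to $\zeta$. So (12) gives

$$\sum_{|h|>2ML_n}\tilde p_n(h)\to0,\qquad\limsup_n\sum_{|h|\le\gamma^2L_n}\tilde p_n(h)\le\frac{2\gamma^d}{1-\varepsilon}+\mathbb P(|\zeta|\le\gamma).$$

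The last bound tends to zero with $\gamma$. Thus the spectra of $w_n$ have the single scale $2ML_n$, and $\hat w_n(0)-\bar v_n\to0$ in mean square. We conclude by (4) and Lemma 3.

*Case 3: $d_n\to\infty$.* We delete nothing. Fix $\eta\in(0,1)$ and let $b_k$ be the measure of $\{|P_k(\cos\theta)|>\eta\}$ in $\mathbb S^d$. We claim that

$$\sup_{k\ge1}b_kS_k\to0\qquad\text{as }d\to\infty.\tag{13}$$

For $k\ge d$ we have $S_k\le2(2ek/d)^d$. With (9) and (11), this gives $b_kS_k\le2\big(2e/(\eta^2\sqrt d)\big)^d$.

For $k<d$ we use the consequence of (10),

$$|P_k(\cos\theta)|\le\mathbb E\big(1-(1-\zeta^2)\sin^2\theta\big)^{k/2}.$$

For large $d$, $\mathbb P(\zeta^2>\eta^2/8)\le\eta/2$. Then $|P_k(\cos\theta)|>\eta$ forces

$$\sin^2\theta\le s_k:=\frac{1-(\eta/2)^{2/k}}{1-\eta^2/8}.$$

Here $s_k\le s_1<1$ and $s_k\downarrow0$. Choose $k_0$ with $s_{k_0}\le1/25$. For $k_0\le k<d$ we have $S_k\le2\cdot4^d$, so $b_kS_k\le2(4/5)^d$. For $k<k_0$ we have $b_kS_k\le2(d+1)^{k_0}s_1^{d/2}$. This proves (13).

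By the Funk–Hecke formula,

$$r_\Lambda(k)=\int|\Pi_\Lambda|^2P_k(\cos\theta)\,dy\le\eta N+N^2b_k.$$

Thus $r_{\Lambda_n}(k)>2\eta N_n$ implies $b_k>\eta/N_n$. By (13), it then implies $S_k=o(N_n)$, uniformly in $k\ge1$. Now (5) gives $\sum_{k\ge1}p_n(k)\le2\eta+o(1)$. As $\eta$ is arbitrary, $v_n(x)-\bar v_n\to0$ in mean square, and (4) finishes the proof. ■

### 3.5 The Learning Curve

**Theorem 8** *There is a nondecreasing function $\omega_0:(0,\infty)\to[0,1]$ with $\omega_0(\mu)\to0$ as $\mu\to0$ such that the following holds. On every torus or sphere, for every $\Lambda$ of dimension $N\ge1$, every $m\ge1$ and every $\mu>0$,*

$$0\le\mathcal E_m(\Pi_\Lambda/N,\mu)-\Big(1-\frac mN\Big)_+\le\omega_0(\mu).$$

**Proof** The first inequality follows from (4). Define $\omega_0(\mu)$ as the supremum of the middle expression over $X$, $\Lambda$ and $m$. Set

$$\Delta(\Lambda,m,s):=\mathbb E\operatorname{tr}\big(\Pi_\Lambda[\mathbf x](sI+\Pi_\Lambda[\mathbf x])^{-1}\big)=N-N\,\mathcal E_m(\Pi_\Lambda/N,s/N).$$

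The equality holds because $\Pi_\Lambda[\mathbf x]$ and $NV$ have the same nonzero eigenvalues. The first expression is nondecreasing in $\Lambda$, and the second is nondecreasing in $m$. Also $\Delta(\Lambda,m,\mu N)=\sum_j\mathbb E\,u(x_j)^*(\mu I+V)^{-1}u(x_j)$. The Sherman–Morrison formula and invariance turn this into

$$\Delta(\Lambda,m,\mu N)=m\,\mathbb E\,\frac{v(x)}{v(x)+\mu},\tag{14}$$

where $v$ is formed from $m-1$ inputs.

Tori of higher dimension may be omitted from the supremum. Indeed, let $\Lambda\subseteq\mathbb Z^d$ and $z_q:=(1,q,\dots,q^{d-1})$. For large $q$ the set $\Lambda_q:=\{(h,z_q):h\in\Lambda\}$ consists of $N$ integers, and $\Pi_{\Lambda_q}(s,t)=\Pi_\Lambda(sz_q,tz_q)$. For uniform $t\in\mathbb T$, the law of $tz_q$ converges to the uniform law on $\mathbb T^d$, as its Fourier coefficients show. Hence $\Delta(\Lambda_q,m,s)\to\Delta(\Lambda,m,s)$.

Suppose that $\omega_0$ does not tend to zero. Then there are $\varepsilon\in(0,1)$, $\mu_n\to0$, sample sizes $m_n$ and sets $\Lambda_n$, either all on the circle or all on spheres, such that

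$$\Delta(\Lambda_n,m_n,\mu_nN_n)\le\min(m_n,N_n)-3\varepsilon N_n.\tag{15}$$

Take the nondegenerate subsequence $\Lambda_n'$, of dimensions $N_n'$, given by Proposition 6 or 7. Put

$$\mu_n':=\mu_nN_n/N_n',\qquad m_n':=\min\{m_n,\lfloor(1-\varepsilon)N_n'\rfloor+1\}.$$

The posterior variances for $\Lambda_n'$, $\mu_n'$ and $m_n'-1$ inputs stay away from zero, while $\mu_n'\to0$. By monotonicity and (14),

$$\Delta(\Lambda_n,m_n,\mu_nN_n)\ge\Delta(\Lambda_n',m_n',\mu_n'N_n')=(1-o(1))\,m_n'.$$

Since $\min(m_n,N_n)-2\varepsilon N_n\le m_n'\le N_n$, this contradicts (15). ■

In particular, for $m=N$ the expected number of eigenvalues of $V$ below $\mu$ is at most $2\omega_0(\mu)N$. So no limit of the expected eigenvalue distributions has an atom at zero, whatever the frequencies.

## 4. Consistency of the Refinement Kernel Method

We now pass to arbitrary invariant kernels. The small eigenvalues will be treated as noise, and the large ones will be compared with a projection kernel.

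**Theorem 9** *There is a nondecreasing right-continuous function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ such that the following holds. For every torus or sphere, every invariant kernel $K$ on it with $K(x,x)=1$, every $m\ge1$ and every $\mu\ge0$,*

$$\mathcal T_m(K)\le\mathcal E_m(K,\mu)\le\omega\big(\mathcal T_m(K)+\mu\big).$$

**Proof** The lower bound is in Lemma 1. Suppose that $\mathcal T_m(K)+\mu\le\delta^2$ with $0<\delta<1/2$. We shall bound $\mathcal E_m(K,\mu)$ by a function of $\delta$ alone that tends to zero. By monotonicity we may raise $\mu$ to $\delta^2$.

Let $J:=\{i:a_i>\delta/m\}$ and $N:=|J|$. Then

$$N\le(1+\delta)m,\qquad\sum_{i\notin J}a_i\le\delta+\delta^2\le2\delta.$$

In particular $J$ is nonempty. The $\varphi_i$ with $i\in J$ span the range of some $\Pi_\Lambda$. Put $b_i:=\max(a_i,1/m)$ for $i\in J$, and $b_i:=a_i$ otherwise. The kernel $G$ with eigenvalues $b_i$ is invariant, $G-K$ is a kernel, and $\sum_ib_i\le3$.

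Let $\sigma_i$ now refer to $G$. Lemma 1 with $m_1=0$ gives $b_i\sigma_i\le4/m$. By the Cauchy–Schwarz inequality,

$$\mathcal E_m(K,\mu)\le\mathcal E_m(G,\mu)\le2\delta+\sum_{i\in J}\Big(\frac{4b_i\sigma_i}m\Big)^{1/2}\le2\delta+\Big(\frac{12}m\sum_{i\in J}\sigma_i\Big)^{1/2}.\tag{16}$$

Let $\Phi$ be the $m\times N$ matrix with entries $\varphi_i(x_j)$, $i\in J$, and let $B:=\operatorname{diag}(b_i:i\in J)$. Let $W$ be the sum of $\mu I$ and the matrix of the kernel $\sum_{i\notin J}a_i\varphi_i(x)\overline{\varphi_i(y)}$ on the sample. With $M:=\Phi^*W^{-1}\Phi$, the conditional covariance of $(g_i)_{i\in J}$ is $(I+B^{1/2}MB^{1/2})^{-1}$. Since $B\ge I/m$,

$$\sum_{i\in J}\sigma_i=\mathbb E\operatorname{tr}(I+M^{1/2}BM^{1/2})^{-1}\le\mathbb E\operatorname{tr}(I+M/m)^{-1}.$$

Set $\tau:=\sqrt\delta$. As $\operatorname{tr}W\le3\delta m$, at most $3\tau m$ eigenvalues of $W$ exceed $\tau$. So $W^{-1}\ge\tau^{-1}(I-Q)$ for a projection $Q$ of rank at most $3\tau m$. If two positive semi-definite matrices $A$ differ by rank $q$, the corresponding values of $\operatorname{tr}(I+A)^{-1}$ differ by at most $q$. Therefore

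$$\sum_{i\in J}\sigma_i\le3\tau m+\mathbb E\operatorname{tr}\Big(I+\frac{\Phi^*\Phi}{\tau m}\Big)^{-1}=3\tau m+N\,\mathcal E_m\Big(\frac{\Pi_\Lambda}N,\frac{\tau m}N\Big).$$

If $N\le\sqrt\tau\,m$, the last term is at most $\sqrt\tau\,m$. Otherwise $\tau m/N<\sqrt\tau$, and Theorem 8 bounds it by $\delta m+2m\,\omega_0(\sqrt\tau)$. In either case (16) yields

$$\mathcal E_m(K,\mu)\le2\delta+\big(48\,\delta^{1/4}+24\,\omega_0(\delta^{1/4})\big)^{1/2}.$$

Hence the supremum of $\mathcal E_m(K,\mu)$ over all cases with $\mathcal T_m(K)+\mu\le t$ tends to zero with $t$. We take for $\omega$ the right-continuous version of this supremum. ■

Invariance alone would not give the theorem. On a cyclic group of order $N\ge2$, the Kronecker delta is an invariant kernel with $\mathcal T_N=0$. Its noiseless error from $N$ random inputs is $(1-1/N)^N\ge1/4$.

Moreover, $\omega$ cannot decay like a power. For $\Lambda=\{0,\dots,N-1\}$ and $m=N$, Tucci and Whiting (2012) show that $V$ has an eigenvalue below $N^2e^{-c\sqrt N}$ with probability bounded away from zero. Thus $\omega(N^2e^{-c\sqrt N})\ge c'/N$ for large $N$, with constants $c,c'>0$.

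The consistency criterion follows. We measure the error relative to that of the zero predictor.

**Corollary 10** *Let $K_n$ be nonzero invariant kernels on a torus or sphere with $\mathcal H_{K_n}\preceq\mathcal H_{K_{n+1}}$, and put $\kappa_n:=K_n(x,x)$. Let $m_n\to\infty$ and fix $\mu\ge0$. Then*

$$\frac{\mathcal E_{m_n}(K_n,\mu)}{\kappa_n}\to0\qquad\text{if and only if}\qquad\frac{\mathcal T_{m_n}(K_n)}{\kappa_n}\to0.$$

*For projection kernels of dimensions $N_n$, this condition is $\liminf_nm_n/N_n\ge1$.*

**Proof** By (1), the eigenvalue of $K_n$ on each $\mathcal Y_h$ is nondecreasing in $n$, and so is $\kappa_n$. If $\kappa_n\to\infty$, apply Theorem 9 to $K_n/\kappa_n$ and $\mu/\kappa_n$. If $\kappa_n\to\kappa<\infty$, the eigenvalues increase to a summable sequence $a_i$. Lemma 1 then gives

$$\mathcal T_{m_n}(K_n)\le\mathcal E_{m_n}(K_n,\mu)\le\sum_i\min\Big(a_i,\frac{\kappa+\mu}{m_n}\Big)\to0,$$

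so both conditions hold. For a projection kernel, $\mathcal T_m/\kappa=(1-m/N)_+$. ■

For projection kernels, a small surplus of samples also controls the error for every individual target.

**Corollary 11** *Let $K=\Pi_\Lambda/N$, $m>N$ and $\mu>0$. For every $f\in\mathcal H_K$, the predictor computed from the labels $y_j=f(x_j)$ satisfies*

$$\mathbb E\|f-f_0\|_{L^2}^2\le\frac N{m-N}\big(\omega_0(\mu)+\mu\big)\|f\|_{L^2}^2.$$

**Proof** We may assume that $f=\varphi_1$. The coefficient vector of $f-f_0$ is then the first column of $R$. We have $R^2\le R$, and $R$ is the conditional covariance of the $g_i$. So the left side is at most $\sigma_1$. Apply Lemma 1 with $m_1=N$, and then Theorem 8. ■

## 5. Refinement of Translation Invariant Kernels on a Poisson Sample

By Bochner's theorem, a continuous translation invariant kernel on $\mathbb R^d$ has the form

$$K(x,y)=\int_{\mathbb R^d}e^{2\pi i(x-y,\xi)}\,d\nu_K(\xi)$$

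with a finite positive measure $\nu_K$. All kernels on $\mathbb R^d$ in this section are of this type. Let $k$ be the density of the absolutely continuous part of $\nu_K$, and write $|S|$ for the Lebesgue measure of a Borel set $S$. For $\rho>0$ define

$$\operatorname{vol}(K):=|\{k>0\}|,\qquad\mathcal T_\rho(K):=\inf\{\nu_K(\mathbb R^d\setminus S):|S|\le\rho\}.$$

Then $\mathcal T_\rho(K)=0$ if and only if $\operatorname{vol}(K)\le\rho$.

From now on the sample $\mathbf x$ is a Poisson process of constant intensity $\rho$, and $\mathcal E_\rho(K,\mu):=\mathbb E\,\mathcal P_{K,\mu}(0;\mathbf x)$. The kernels are fixed before the sample is drawn.

### 5.1 The Error

**Theorem 12** *If $K(x,x)=1$, then for all $d\ge1$, $\rho>0$ and $\mu\ge0$,*

$$\mathcal T_\rho(K)\le\mathcal E_\rho(K,\mu)\le\omega\big(\mathcal T_\rho(K)+\mu\big),$$

*where $\omega$ is the function of Theorem 9.*

**Proof** For the upper bound, identify $Q:=[0,\ell)^d$ with a torus and let $\oplus$ denote addition modulo $\ell$. The kernel

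$$\tilde K(x,y):=\ell^{-d}\int_QK(x\oplus z,y\oplus z)\,dz$$

is invariant on this torus and has unit diagonal. Its eigenvalues are

$$a_h=\int\prod_{i=1}^d\operatorname{sinc}^2(\ell\xi_i-h_i)\,d\nu_K(\xi),\qquad h\in\mathbb Z^d.$$

Let $\mathbf x'$ consist of $m$ independent uniform points of $Q$. Its law is invariant under the shifts $\oplus z$. So the concavity of $\mathcal P$ gives

$$\mathbb E\,\ell^{-d}\int_Q\mathcal P_{K,\mu}(x;\mathbf x')\,dx\le\mathcal E_m(\tilde K,\mu).\tag{17}$$

Fix $\delta>0$. There is a compact set $S$ with $|S|<\rho$ and $\nu_K(\mathbb R^d\setminus S)<\mathcal T_\rho(K)+\delta$. To find it, take a nearly optimal set, remove if necessary a piece of positive Lebesgue measure and small mass, and use inner regularity. Choose $\rho'\in(|S|,\rho)$ and put $m:=\lfloor\rho'\ell^d\rfloor$.

As $\ell\to\infty$, at most $(|S|+o(1))\ell^d$ lattice points lie within distance $\sqrt\ell$ of $\ell S$. Their eigenvalues sum to at least $\nu_K(S)-o(1)$, because $\sum_{n\in\mathbb Z}\operatorname{sinc}^2(t-n)=1$ with uniformly small tails. Thus $\mathcal T_m(\tilde K)\le\mathcal T_\rho(K)+\delta$ for large $\ell$.

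With probability tending to one, $\mathbf x$ has at least $m$ points in $Q$. On that event, $m$ of them chosen at random are independent and uniform. Stationarity, (17) and Theorem 9 give $\mathcal E_\rho(K,\mu)\le\omega(\mathcal T_\rho(K)+\delta+\mu)$. Now let $\delta\to0$.

For the lower bound we may assume $\operatorname{vol}(K)>\rho$. Choose $s>0$ and a set $S$ with $|S|=\rho$ and $\{k>s\}\subseteq S\subseteq\{k\ge s\}$. Let $K'$ have spectral density $\min(k,s)$. Then $K-K'$ is a kernel, and

$$K'(0,0)-s\rho=\int_{\mathbb R^d\setminus S}k\ge\mathcal T_\rho(K).$$

The last inequality holds because a null set carrying the singular part can be added to $S$.

Let $\mathcal P^r(x)$ be the value of $\mathcal P_{K',0}$ at $x$ computed from the sample points within distance $r$ of $x$. The integral operator of $K'$ on $L^2(Q)$, with Lebesgue measure, has trace $\ell^dK'(0,0)$ and norm at most $s$. If $n$ sample points lie within distance $r$ of $Q$, the argument of Lemma 1 gives

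$$\int_Q\mathcal P^r(x)\,dx\ge\ell^dK'(0,0)-sn.$$

Take expectations, divide by $\ell^d$ and let $\ell\to\infty$. This gives $\mathbb E\mathcal P^r(0)\ge\mathcal T_\rho(K)$. As $r\to\infty$, the left side decreases to $\mathcal E_\rho(K',0)\le\mathcal E_\rho(K,\mu)$. ■

The proof of the lower bound applies to every stationary point process of intensity $\rho$.

We call $\mathbf x$ a *uniqueness set* for $\mathcal H_K$ if no nonzero function in $\mathcal H_K$ vanishes on it.

**Corollary 13** *The sample $\mathbf x$ is almost surely a uniqueness set for $\mathcal H_K$ if $\operatorname{vol}(K)\le\rho$, and almost surely not one if $\operatorname{vol}(K)>\rho$.*

**Proof** By continuity, $\mathbf x$ is a uniqueness set if and only if $\mathcal P_{K,0}(x;\mathbf x)=0$ for all $x\in\mathbb Q^d$. This event has probability one exactly when $\mathcal E_\rho(K,0)=0$. By Theorem 12 and homogeneity, that means $\operatorname{vol}(K)\le\rho$. The event is translation invariant and the Poisson process is ergodic, so otherwise it has probability zero. ■

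### 5.2 Characterization

Write $K|_{\mathbf x}$ for the restriction of $K$ to $\mathbf x\times\mathbf x$. Its space consists of the restrictions of the functions in $\mathcal H_K$, with the quotient norm (Aronszajn, 1950).

Suppose that $\mathcal H_K\preceq\mathcal H_G$. Interpolants of minimal norm are unique. Therefore $G|_{\mathbf x}$ refines $K|_{\mathbf x}$ if and only if, for every target in $\mathcal H_K$, the minimal norm interpolants in $\mathcal H_K$ and in $\mathcal H_G$ coincide. In other words, the refinement does not change the predictor when the old space was already adequate.

**Theorem 14** *Let $K$ and $G$ be continuous translation invariant kernels on $\mathbb R^d$, and let $\mathbf x$ be a Poisson process of intensity $\rho>0$. Suppose that $\mathcal H_K\preceq\mathcal H_G$ and that at least one of the conditions*

$$\operatorname{vol}(K)=0,\qquad\operatorname{vol}(G-K)=0,\qquad\operatorname{vol}(G)\le\rho\tag{18}$$

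*holds. Then almost surely $G|_{\mathbf x}$ is a refinement kernel for $K|_{\mathbf x}$. In every other case, almost surely it is not.*

**Proof** Put $L:=G-K$. By Xu and Zhang (2009, Theorem 16), $\mathcal H_K\preceq\mathcal H_G$ holds if and only if $L$ is a kernel and $\nu_K\perp\nu_L$. In that case $\mathcal H_G=\mathcal H_K\oplus\mathcal H_L$ and $\operatorname{vol}(G)=\operatorname{vol}(K)+\operatorname{vol}(L)$.

*Sufficiency.* By (1), it is enough to prove that almost surely the following holds: if $f\in\mathcal H_K$, $g\in\mathcal H_L$ and $f+g$ vanishes on $\mathbf x$, then $f=0$ or $g=0$. When $\operatorname{vol}(G)\le\rho$, this follows from Corollary 13.

The other two conditions are symmetric, so let $\operatorname{vol}(L)=0$. Choose a set $E$ carrying $\nu_L$ with $|E|=\nu_K(E)=0$. Identify $\mathcal H_G$ with $L^2(\nu_G)$ by sending $G(\cdot,x)$ to $e^{-2\pi i(x,\xi)}$. Then $L(\cdot,0)$ corresponds to $\mathbf 1_E$.

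Given $\delta>0$, choose $\psi\in C_c^\infty(\mathbb R^d)$ within $\delta$ of $\mathbf 1_E$ in $L^2(\nu_G+d\xi)$. Write $\psi(\xi)=\int w(x)e^{-2\pi i(x,\xi)}dx$. Since $|E|=0$, Plancherel's theorem gives $\|w\|_{L^2}\le\delta$. The series

$$\Psi(\xi):=\rho^{-1}\sum_jw(x_j)e^{-2\pi i(x_j,\xi)}$$

converges absolutely almost surely, and its sum lies in the closed span of the $G(\cdot,x_j)$. By Campbell's formulas, $\Psi(\xi)$ has mean $\psi(\xi)$ and variance $\|w\|_{L^2}^2/\rho$. Hence

$$\mathbb E\|\Psi-\mathbf 1_E\|_{L^2(\nu_G)}^2\le\delta^2\big(1+G(0,0)/\rho\big).$$

So $L(\cdot,0)$ lies in that closed span almost surely. By stationarity, so does $L(\cdot,x)$ for every $x\in\mathbb Q^d$. If $f+g$ vanishes on $\mathbf x$, then $g(x)=(f+g,L(\cdot,x))_{\mathcal H_G}=0$ for all such $x$. Thus $g=0$.

*Necessity.* There are three remaining cases.

First suppose that $L$ is not a kernel. Then its matrix on some finite configuration has a negative eigenvalue. This persists under translations and small perturbations of the configuration. Almost surely $\mathbf x$ contains such a configuration, so $L|_{\mathbf x}$ is not a kernel.

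Next suppose that $L$ is a kernel but $\nu_K$ and $\nu_L$ are not mutually singular. The measure $\nu_K\wedge\nu_L$ defines a kernel with positive diagonal whose space lies in $\mathcal H_K\cap\mathcal H_L$. The restriction of this space to $\mathbf x$ is nonzero, so (1) fails on $\mathbf x$.

Finally suppose that $\mathcal H_K\preceq\mathcal H_G$ and that all three conditions in (18) fail. Restricting the spectral densities to suitable sets, we obtain kernels $K'$ and $L'$ with $\mathcal H_{K'}\subseteq\mathcal H_K$, $\mathcal H_{L'}\subseteq\mathcal H_L$ and

$$\operatorname{vol}(K')=\min(\operatorname{vol}(K),\rho),\qquad\operatorname{vol}(L')=\min(\operatorname{vol}(L),\rho).$$

Then $\operatorname{vol}(K'+L')>\rho$. By Corollary 13, almost surely $\mathbf x$ is a uniqueness set for $\mathcal H_{K'}$ and for $\mathcal H_{L'}$, but not for $\mathcal H_{K'+L'}=\mathcal H_{K'}+\mathcal H_{L'}$. Take a nonzero sum $f+g$ that vanishes on $\mathbf x$, with $f\in\mathcal H_{K'}$ and $g\in\mathcal H_{L'}$. If $f|_{\mathbf x}=-g|_{\mathbf x}$ were zero, both $f$ and $g$ would be zero. So it is a nonzero element of $\mathcal H_{K|_{\mathbf x}}\cap\mathcal H_{L|_{\mathbf x}}$, and (1) fails on $\mathbf x$. ■

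### 5.3 Examples

Theorem 14 separates the two constructions of translation invariant refinements in Xu and Zhang (2009).

Suppose first that $\nu_K$ is absolutely continuous with an almost everywhere positive density, as for the Gaussian and B-spline kernels. Every continuous translation invariant refinement of $K$ adds a singular spectral measure, so $\operatorname{vol}(G-K)=0$. Each such refinement therefore survives sampling almost surely at every positive intensity. This happens even though the sample is almost surely not a uniqueness set for $\mathcal H_K$.

Suppose next that $\nu_K$ is nonzero and absolutely continuous. Let $D$ be an invertible matrix and $\lambda>0$, and assume that $G(x,y)=\lambda K(Dx,Dy)$ is a refinement kernel for $K$ with $G\ne K$. Then $K$ and $G-K$ both have positive spectral volume, and $\operatorname{vol}(G)=|\det D|\operatorname{vol}(K)$. This refinement survives sampling almost surely if and only if

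$$\rho\ge|\det D|\operatorname{vol}(K).$$

When $\operatorname{vol}(K)$ is finite, each further refinement by $D$ multiplies the required intensity by exactly $|\det D|$.

## References

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

A. Balog and E. Szemerédi. A statistical theorem of set addition. *Combinatorica*, 14:263–268, 1994.

R. F. Bass and K. Gröchenig. Random sampling of bandlimited functions. *Israel J. Math.*, 177:1–28, 2010.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13:819–834, 2013.

M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

M. Dolbeault, D. Krieg and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 63:113–134, 2023.

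G. A. Freiman. *Foundations of a Structural Theory of Set Addition*. American Mathematical Society, 1973.

S. Ghosh. Determinantal processes and completeness of random exponentials: the critical case. *Probab. Theory Related Fields*, 163:643–665, 2015.

B. Green and O. Sisask. On the maximal number of 3-term arithmetic progressions in subsets of $\mathbb Z/p\mathbb Z$. *Bull. Lond. Math. Soc.*, 40:945–955, 2008.

K. Gröchenig, B. M. Pötscher and H. Rauhut. Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices. arXiv:math/0701781, 2007.

S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory*, 63:4298–4316, 2017.

H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117:37–52, 1967.

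C. A. Micchelli and G. Wahba. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, pages 329–348, Academic Press, 1981.

T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

A. Olevskii and A. Ulanovskii. Discrete uniqueness sets for functions with spectral gaps. arXiv:1609.04571, 2016.

K. Seip and A. M. Ulanovskii. The Beurling–Malliavin density of a random sequence. *Proc. Amer. Math. Soc.*, 125:1745–1749, 1997.

G. Szegő. *Orthogonal Polynomials*. 4th Edition, American Mathematical Society, 1975.

T. Tao and V. H. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

G. H. Tucci and P. A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184, 2012.

G. W. Wasilkowski and H. Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*, 76:965–988, 2007.

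Y. Xu and H. Zhang. Refinable kernels. *Journal of Machine Learning Research*, 8:2083–2120, 2007.

Y. Xu and H. Zhang. Refinement of reproducing kernels. *Journal of Machine Learning Research*, 10:107–140, 2009.

Y. Xu, H. Zhang and Q. Zhang. Refinement of operator-valued reproducing kernels. arXiv:1102.1324, 2011.

H. Zhang and L. Zhao. On the inclusion relation of reproducing kernel Hilbert spaces. arXiv:1106.4075, 2011.
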